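# Prototypes of Difficulty in On-Line Learning: The Power and the Limits of the Embedding Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for on-line learning are usually proved by finding a copy of a standard difficult class inside the given concept class. We determine how much this method can prove. Let $d$ be the complexity of learning a class $\mathcal C$ with arbitrary equivalence queries, i.e. its Littlestone dimension. We show that $\mathcal C$ contains a class of complexity $m=\Omega(d^{1/32})$ which is a power set, a class of half-intervals, or a class defined explicitly from a graph on $m$ vertices. If only empty and complete graphs are allowed, four prototypes remain. These guarantee $m=2^{\Omega(\sqrt{\log d\log\log d})}$, and $m=d^{\Omega(1)}$ if the VC-dimension is bounded by a constant. Earlier results give $m=\Omega(\log d)$. Conversely, no list containing quasi-polynomially many classes of complexity at most $d$ guarantees more than $2^{O(\sqrt{\log d\log\log d})}$, and a polynomial guarantee requires $2^{d^{\Omega(1)}}$ such classes.

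**Keywords.** On-line learning, equivalence queries, lower bound methods, Littlestone dimension, VC-dimension, Ramsey theory

## 1. Introduction

We study the most common way of proving lower bounds in on-line learning, and ask whether it can always be made to work.

A learner has to identify an unknown target from a known concept class $\mathcal C$. It proposes hypotheses and receives a counterexample to each incorrect one. If arbitrary hypotheses are allowed, the number of counterexamples that the best learner needs in the worst case is denoted by $\text{LC-ARB}(\mathcal C)$. Littlestone (1988) showed that this is the largest depth of a complete binary tree of counterexamples available to an adversary. It is now called the Littlestone dimension.

Maass and Turán (1992) observed that nearly all lower bounds known to them had the same form. One locates in $\mathcal C$ a copy of one of the classes SINGLETON, HALF-INTERVAL and POWER-SET, and concludes that $\mathcal C$ is at least as hard as this copy. They proposed to regard these classes as prototypes of the main sources of difficulty in learning. Adversary trees are a tool of a different kind. They always give the exact bound, but they do not exhibit any particular class, since a tree says nothing about the value of a concept at the points off its own branch. This raises the following question.

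*Is there a list of prototypes such that every class of large learning complexity contains a prototype of comparable learning complexity?*

The known answers lose an exponential. Let $d=\text{LC-ARB}(\mathcal C)$. Hodges (1981), making a theorem of Shelah quantitative, showed that $\mathcal C$ contains $\text{HALF-INTERVAL}_n$ with $n=\Omega(\log d)$. This was recently improved to $n=\Omega(d^{1/6})$ (arXiv:2612.17912, 2026). But half-intervals are learned by binary search, so the lower bound obtained from such a copy is only $\Omega(\log d)$. The theorem that every large class contains many singletons, many complements of singletons or a long chain (Balogh & Bollobás, 2005) does not help either, as singletons are learned with one counterexample. In fact the three prototypes cannot guarantee more than $O(\log d)$.

We show that there is a further source of difficulty, which we call BRANCH. It is the problem of guessing a binary string when each counterexample need only reveal one more bit. More generally, we associate a class $\text{BRANCH}(G)$ of complexity $m$ with every graph $G$ on $m$ vertices. The empty graph gives BRANCH, and the complete graph gives its complement CO-BRANCH. Our results are the following.

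1. Every class of complexity $d$ contains a class of complexity $\Omega(d^{1/32})$ of the form POWER-SET, HALF-INTERVAL or $\text{BRANCH}(G)$ (Theorem 6.3). Thus embedding explicit classes is as strong as the method of adversary trees, up to a polynomial.

2. Every class of complexity $d$ contains one of the four prototypes POWER-SET, HALF-INTERVAL, BRANCH and CO-BRANCH with complexity $2^{\Omega(\sqrt{\log d\log\log d})}$. For classes of bounded VC-dimension the bound is polynomial (Theorem 7.3). The last three prototypes have VC-dimension 1. So a difficult class either shatters a large set or contains a difficult class of VC-dimension 1.

3. Apart from the constant in the exponent, no other list does better than these four, even if it has quasi-polynomially many members of complexity at most $d$. For a polynomial guarantee, $2^{d^{\Omega(1)}}$ such members are necessary (Theorem 8.2). The list in the first result has $2^{O(d^2)}$.

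These are Ramsey theorems for trees. Qualitative statements of this kind go back to Milliken (1979). In an infinite setting, Argyros, Dodos and Kanellopoulos (2008) reduce certain tree-indexed families of functions to finitely many prototypes. Our concern is how much of the depth of a finite tree survives. Techniques taken from earlier work are credited where they are used.

Section 2 describes the learning models and Section 3 the prototypes. In Sections 4 and 5 we bring the off-branch values of an adversary tree under control. Sections 6, 7 and 8 contain the three main results. Section 9 summarizes the bounds, and Section 10 lists some open problems.

## 2. Learning models and adversary trees

A *concept class* is a nonempty family $\mathcal C$ of subsets of a finite domain $X$. We identify concepts with their characteristic functions. Logarithms are to the base 2.

We use the notation of Maass and Turán (1992). Thus $\text{LC}(\mathcal C)$ is the optimal worst case number of counterexamples when hypotheses must belong to $\mathcal C$, and $\text{LC-ARB}(\mathcal C)$ is this number when they are arbitrary subsets of $X$. Unless stated otherwise, *complexity* means LC-ARB. Allowing membership queries as well changes LC-ARB by at most a constant factor (Auer & Long, 1999), so our results also apply to that model. The measure LC is treated in Corollary 7.4.

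The nodes of the binary tree of depth $n$ are the binary strings of length at most $n$. Strings of length $n$ are *leaves*, and the others are *inner nodes*. The *level* of $u$ is its length $|u|$. If $u$ is a prefix of $v$, we write $u\preceq v$ and say that $v$ is *below* $u$. The longest common prefix of $u$ and $v$ is $u\wedge v$. For $v=v_0v_1\ldots$ we denote the prefix of length $i$ by $v|i$.

An *$n$-tree* of $\mathcal C$ assigns a point $x_u\in X$ to each inner node $u$ and a concept $C_\lambda\in\mathcal C$ to each leaf $\lambda$, in such a way that
$$C_\lambda(x_u)=b\qquad\text{whenever } b\in\{0,1\}\text{ and } ub\preceq\lambda .$$

**Proposition 2.1.** (Littlestone, 1988). $\text{LC-ARB}(\mathcal C)$ is the largest $n$ such that $\mathcal C$ has an $n$-tree. In particular $\text{LC-ARB}(\mathcal C)\le\log|\mathcal C|$. □

A *subtree of depth $k$* is a map $\sigma$ from the tree of depth $k$ to the tree of depth $n$ which sends leaves to leaves and satisfies $\sigma(u)b\preceq\sigma(ub)$. Each of its inner nodes is the longest common prefix of two of its leaves. The labels $x_{\sigma(u)}$ and $C_{\sigma(\lambda)}$ form a $k$-tree. The subtree is *aligned* if $|\sigma(u)|$ depends only on $|u|$. In this case the set of levels occupied by its inner nodes is its *signature*.

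A set $Y\subseteq X$ is *shattered* if each of its subsets has the form $C\cap Y$ with $C\in\mathcal C$. The largest size of a shattered set is $\text{VC-dim}(\mathcal C)$.

**Lemma 2.2.** (Sauer, 1972; Shelah, 1972). If $\text{VC-dim}(\mathcal C)\le V$, then $\mathcal C$ induces at most $(p+1)^V$ subsets on any set of $p$ points. □

## 3. Embeddings and prototypes

A class $\mathcal D$ over $Y$ is *embedded* in $\mathcal C$ if there is a map $\varphi:Y\to X$ such that every $D\in\mathcal D$ equals $\varphi^{-1}(C)$ for some $C\in\mathcal C$. This relation is transitive. By Proposition 2.1 it implies
$$\text{LC-ARB}(\mathcal D)\le\text{LC-ARB}(\mathcal C).$$
In all the classes defined below, any two points are distinguished by some concept. For these classes $\varphi$ is therefore automatically injective.

The first two prototypes are
$$\text{POWER-SET}_m:=2^{\{1,\dots,m\}},\qquad \text{HALF-INTERVAL}_n:=\{\{1,\dots,i\}\mid 0\le i<n\}.$$
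The domain of the second is $\{1,\dots,n-1\}$. It is the class used by Maass and Turán, with the point common to all concepts removed.

Let $G$ be a graph on $\{0,\dots,m-1\}$. For $i<j$ put $G(i,j)=1$ if $ij$ is an edge, and $G(i,j)=0$ otherwise. The domain of $\text{BRANCH}(G)$ is the set of inner nodes of the tree of depth $m$. There is one concept $B_\lambda$ for each leaf $\lambda$, given by
$$B_\lambda(v):=\begin{cases} b&\text{if } vb\preceq\lambda,\\ G(|v\wedge\lambda|,|v|)&\text{if } v\not\preceq\lambda.\end{cases}\tag{1}$$
If $G'$ is an induced subgraph of $G$, with the inherited order of vertices, then $\text{BRANCH}(G')$ is embedded in $\text{BRANCH}(G)$. To see this, take an aligned subtree whose signature is the vertex set of $G'$.

We write $\text{BRANCH}_m$ if $G$ is empty and $\text{CO-BRANCH}_m$ if $G$ is complete. A concept of $\text{BRANCH}_m$ is the set of nodes at which a branch turns to the child 1. Up to renaming points, $\text{CO-BRANCH}_m$ consists of the complements of these concepts.

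The class $\text{BRANCH}_{m+1}$ is formed from two copies of $\text{BRANCH}_m$ and one new point. No concept of either copy contains a point of the other. The new point belongs to all concepts of one copy and to no concept of the other.

The four *basic prototypes of order $m$* are
$$\text{POWER-SET}_m,\qquad \text{HALF-INTERVAL}_{2^m},\qquad \text{BRANCH}_m,\qquad \text{CO-BRANCH}_m .$$
Each of them, and each $\text{BRANCH}(G)$ with $m$ vertices, has $2^m$ concepts and an $m$-tree. Hence its complexity is exactly $m$. Each basic prototype contains those of the same kind and of smaller order. We set
$$\text{EMB}(\mathcal C):=\max\{m\mid\text{a basic prototype of order } m\text{ is embedded in }\mathcal C\}.$$
Then $\text{EMB}(\mathcal C)\le\text{LC-ARB}(\mathcal C)$. None of the four can be omitted without an exponential loss.

**Proposition 3.1.** If a basic prototype of order $k$ is embedded in a basic prototype of another kind and of order $m\ge1$, then $k\le\log(m+1)$.

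*Proof.* The kinds other than POWER-SET have VC-dimension at most 1. For BRANCH this holds because the sets $\{\lambda\mid v1\preceq\lambda\}$ are pairwise nested or disjoint. So these kinds contain $\text{POWER-SET}_k$ only for $k\le1$. In order $k$ they have $2^k-1$ points, whereas $\text{POWER-SET}_m$ has $m$ points.

Both $\text{HALF-INTERVAL}_{2^k}$ and $\text{CO-BRANCH}_k$ have a concept with $2^k-1$ elements, while the concepts of $\text{BRANCH}_m$ have at most $m$ elements. Taking complements settles embeddings in $\text{CO-BRANCH}_m$. Finally, for $k\ge2$ both $\text{BRANCH}_k$ and $\text{CO-BRANCH}_k$ have two incomparable concepts, and a class of half-intervals does not. □

## 4. Regular trees

In this section we show that if there is no large shattered set, then we may assume that the value of a concept at a point off its branch depends only on the point and on the level where the two separate.

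For $b\in\{0,1\}$, a tree is *$b$-regular* if the following holds for all inner nodes $u$ and $v$ with $ub\preceq v$: the concepts $C_\lambda$ with $u(1-b)\preceq\lambda$ all agree at $x_v$. This property is inherited by subtrees. A tree is *regular* if it is both 0-regular and 1-regular.

**Lemma 4.1.** Let $k,V\ge1$, $b\in\{0,1\}$ and $\text{VC-dim}(\mathcal C)\le V$. Every $N$-tree of $\mathcal C$ with $N\ge5k^2V$ has a $b$-regular subtree of depth $k$.

*Proof.* For a set $S$ of leaves, let $S_u$ be its part below $u$. Define its weight by
$$W(S):=\max_u |S_u|\,(2/3)^{N-|u|},$$
where $u$ ranges over all nodes. Then $W(S\cup S')\le W(S)+W(S')$. The set of all leaves has weight at least $(4/3)^N$. (The base $4/3$ is familiar from Auer and Long (1999).)

Suppose that $W(S)>1$. Then the maximum is attained at an inner node $u$. By maximality each child of $u$ has at most two thirds of $S_u$ below it, so each has at least one third. Therefore
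$$W(S_{u0})\ge W(S)/2\qquad\text{and}\qquad W(S_{u1})\ge W(S)/2. \tag{2}$$

We show by induction on $j\le k$ that if $W(S)>2^{j(kV+1)}$, then there is a $b$-regular subtree of depth $j$ with leaves in $S$. The case $j=0$ is trivial.

For $j>0$ take $u$ as in (2). By induction there is a $b$-regular subtree $T'$ of depth $j-1$ with leaves in $S_{ub}$. It has fewer than $2^k$ points. Partition $S_{u(1-b)}$ according to the values of the concepts at these points. By Lemma 2.2 there are at most $2^{kV}$ parts, so one of them has weight more than $2^{(j-1)(kV+1)}$. This part contains the leaves of a $b$-regular subtree $T''$ of depth $j-1$. Joining $T'$ and $T''$ at $u$ gives a $b$-regular subtree of depth $j$.

The lemma follows because $(4/3)^5>4$, and so $(4/3)^N>2^{2k^2V}\ge2^{k(kV+1)}$. □

**Proposition 4.2.** Let $n,V\ge1$. If $\text{VC-dim}(\mathcal C)\le V$ and $\text{LC-ARB}(\mathcal C)\ge125n^4V^3$, then $\mathcal C$ has a regular $n$-tree.

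*Proof.* Apply Lemma 4.1 with $b=0$ and $k=5n^2V$. Apply it again to the resulting tree, with $b=1$ and $k=n$. □

## 5. Trees with many changes of color

Consider a regular tree, an inner node $v$ and a level $i<|v|$. All concepts $C_\lambda$ with $|\lambda\wedge v|=i$ have the same value at $x_v$. We call this value the *color* $c(v,i)$ of $v$ at level $i$. A *change* of $v$ is an index $i<|v|-1$ with $c(v,i)\ne c(v,i+1)$. We show that many changes produce a prototype.

**Lemma 5.1.** Let $n\ge4$, $m\ge1$ and $A:=160m^2\lceil\log 2n\rceil$. Suppose that neither $\text{BRANCH}_m$ nor $\text{HALF-INTERVAL}_{2^m}$ is embedded in $\mathcal C$. Then on each level $L<n$ of a regular $n$-tree of $\mathcal C$, the fraction of nodes with at least $A$ changes is less than $1/n$.

*Proof.* Suppose that this fails on level $L$. All sets of nodes in this proof are subsets of level $L$. The *density* of such a set below $u$ is the fraction of the level $L$ nodes below $u$ that belong to it.

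Put $B:=20m\lceil\log2n\rceil$, so that $A=8mB$. The color sequence of a node with at least $A$ changes can be cut into $4m$ intervals, each containing at least $B$ zeros and at least $B$ ones. There are at most $n^{4m}$ ways to place the cuts. Hence there is a set $S$ of density at least $\rho_0:=n^{-4m-1}$ below the root, for all of whose nodes the same intervals $I_1<\dots<I_{4m}$ work.

*Claim.* Let $I$ be one of these intervals, $|u|\le\min I$ and $b\in\{0,1\}$. Let $S'\subseteq S$ lie below $u$ and have density $\rho\ge(2n)^{-8m-1}$ there. Then there are a node $w\succeq u$ with $|w|\in I$ and sets $P,Q\subseteq S'$ such that

- $P$ and $Q$ lie below different children of $w$, each with density at least $\rho/(2n)$;
- at level $|w|$ all nodes of $P$ have color $b$, and all nodes of $Q$ have one common color.

To prove the claim, call $v\in S'$ *poor at* $i\in I$ if $c(v,i)=b$ and the set $\{v'\in S'\mid c(v',i)=b\}$ has density less than $\rho/(2n)$ below $v|(i+1)$. For each $i$, the nodes poor at $i$ have density at most $\rho/(2n)$ below $u$. So the set $S^*$ of nodes of $S'$ that are nowhere poor has density at least $\rho/2$ below $u$.

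Descend from $u$, always moving to a child below which $S^*$ has the larger density. The density never decreases, and we arrive at some $v\in S^*$. Call a step *lopsided* if the rejected child has less than half the density of its parent. Such a step multiplies the density by more than $3/2$. The number of lopsided steps is therefore less than
$$2\log(2/\rho)\le2+(16m+2)\log2n\le B.$$
Thus there is an $i\in I$ with $c(v,i)=b$ such that the step from $w:=v|i$ is not lopsided.

Let $P$ consist of the nodes of $S'$ below $v|(i+1)$ that have color $b$ at level $i$. It is dense enough because $v$ is not poor. Below the other child of $w$, the set $S^*$ has density at least $\rho/4$. The nodes with the more frequent color at level $i$ form a set $Q$ of density at least $\rho/8\ge\rho/(2n)$. This proves the claim.

For a nonempty $S'\subseteq S$, the *points of $S'$* are the $x_v$ with $v\in S'$. The *concepts of $S'$* are the $C_\lambda$ with $\lambda$ below a node of $S'$. A *ladder of length $p$* consists of points $z_1,\dots,z_p$ and concepts $K_0,\dots,K_p$ such that $K_j(z_i)=1$ exactly if $i\le j$. Using only points and concepts of $S'$, define

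- $\alpha(S')$ as the largest $a$ such that $\text{BRANCH}_a$ can be embedded;
- $\beta(S')$ as the largest $a$ such that there is a ladder of length $2^a$.

Both are nonnegative, since a single inner node gives a ladder of length 1. Both are monotone in $S'$.

Call $S'\subseteq S$ *$j$-good* if it lies below a node $u$ with $|u|\le|I_1|+\dots+|I_{2j}|$ and has density at least $\rho_0(2n)^{-2j}$ there. We show by downward induction on $j\le 2m$ that every $j$-good set satisfies
$$\alpha(S')+\beta(S')\ge2m-j. \tag{3}$$
This is clear for $j=2m$. For $j<2m$, apply the claim to $S'$ with $I=I_{2j+1}$ and $b=0$. We obtain $(j+1)$-good sets $P$ and $Q$. No concept of $Q$ contains a point of $P$. There are two cases.

I. *The color of $Q$ is 1.* Then every concept of $P$ contains every point of $Q$. A ladder in $Q$, followed by a ladder in $P$ without its first concept, is again a ladder. Hence $\beta(S')\ge\min(\beta(P),\beta(Q))+1$.

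II. *The color of $Q$ is 0.* Then no concept of $P$ contains a point of $Q$. Apply the claim to $Q$ with $I=I_{2j+2}$ and $b=1$. We obtain $(j+1)$-good sets $P',Q'\subseteq Q$. Any point of $P'$ belongs to all concepts of $Q'$ and to no concept of $P$. The recursive description of BRANCH gives $\alpha(S')\ge\min(\alpha(P),\alpha(Q'))+1$.

In each case, consider the set that attains the minimum. One of the two parameters is larger for $S'$ than for this set, and the other is at least as large. This proves (3).

Since $S$ is 0-good, we get $\alpha(S)\ge m$ or $\beta(S)\ge m$. Either contradicts the assumption of the lemma. □

## 6. A list of prototypes with a polynomial guarantee

We now find an aligned subtree in which colors depend on levels only. The difficulty is that a branch of a subtree of depth $m$ carries about $m^2/2$ colors but only $m$ bits of choice, so the pigeonhole principle does not apply directly. We choose the levels at random, and show that the colors then reveal almost nothing about the turns taken at these levels.

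We write $H$ for entropy and $I$ for mutual information. The first lemma is an entropy version of the counting of signatures by Pach, Solymosi and Tardos (2012).

**Lemma 6.1.** Let $\lambda$ be uniformly distributed on a nonempty set $S$ of leaves of the tree of depth $n$. Let $\Lambda\subseteq\{0,\dots,n-1\}$ and
$$h:=\sum_{i\in\Lambda}H\big(\lambda_i\ \big|\ \lambda|i\big).$$
Then at least $2^h$ subsets of $\Lambda$ are signatures of aligned subtrees with leaves in $S$.

*Proof.* For a node $u$ with $S_u\neq\emptyset$, let $\Sigma(u)$ be the family of such signatures of subtrees lying below $u$. Let $h(u)$ be the above sum for $\lambda$ uniform on $S_u$. We prove $|\Sigma(u)|\ge2^{h(u)}$, starting from the leaves. For a leaf, $\Sigma(u)=\{\emptyset\}$ and $h(u)=0$.

For an inner node put $p_b:=|S_{ub}|/|S_u|$. If $|u|\notin\Lambda$ or $p_0p_1=0$, then $h(u)$ is an average of the values $h(ub)$ with $p_b>0$. It is then enough to note that $\Sigma(u)\supseteq\Sigma(ub)$.

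Otherwise $\Sigma(u)$ contains $\Sigma(u0)\cup\Sigma(u1)$. It also contains the new set $J\cup\{|u|\}$ for every $J\in\Sigma(u0)\cap\Sigma(u1)$. Hence $|\Sigma(u)|\ge|\Sigma(u0)|+|\Sigma(u1)|$. By the concavity of the logarithm,
$$\log|\Sigma(u)|\ge\log\sum_b p_b\frac{2^{h(ub)}}{p_b}\ge\sum_bp_b\big(h(ub)-\log p_b\big)=h(u).\qquad\square$$

**Lemma 6.2.** Let $m,A\ge1$ be integers and $n\ge256m^5A$. Suppose that $\mathcal C$ has a regular $n$-tree in which, on each level $L<n$, at most a fraction $1/n$ of the nodes have $A$ or more changes. Then $\text{BRANCH}(G)$ is embedded in $\mathcal C$ for some graph $G$ on $m$ vertices.

*Proof.* Put $q:=2m$. Divide the first $256m^5A$ levels into $4q^2A$ *windows*, each consisting of $2q^3$ consecutive levels.

Choose $q$ distinct windows $J_1<\dots<J_q$ uniformly at random. Then choose levels $L_j\in J_j$ and a leaf $\lambda$, uniformly and independently. Put $v_j:=\lambda|L_j$. For $i<j$, let $\Pi_{ij}$ be the color of $v_j$ on $J_i$ if this color is constant, and let $\Pi_{ij}:=*$ otherwise.

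A node with fewer than $A$ changes has nonconstant color on fewer than $A$ of the windows preceding its own. Hence the probability that the array $\Pi$ contains a $*$ is at most
$$\frac qn+\frac{q(q-1)A}{4q^2A-1}\le\frac12 .$$
Fix windows for which the conditional probability of this event is at most $1/2$.

For fixed $\mathbf L=(L_1,\dots,L_q)$ and a value $\pi$ of $\Pi$ of positive probability, define
$$\Delta(\mathbf L,\pi):=\sum_{j=1}^q\Big(1-H\big(\lambda_{L_j}\ \big|\ \lambda|L_j,\ \Pi=\pi\big)\Big)\ \ge0 .$$
We estimate the expectation of the $j$-th term. Fix all the chosen levels except $L_j$. The entries of $\Pi$ that belong to $v_1,\dots,v_j$ are determined by $\lambda|L_j$. The entries that belong to $v_{j+1},\dots,v_q$ form a function $Z$ of $\lambda$. This function *does not depend on $L_j$*, because its entries refer to whole windows. It takes at most $3^{q(q-1)/2}\le2^{q^2}$ values.

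By the chain rule, the average of the $j$-th term over $\Pi$ and $L_j$ is
$$\frac1{|J_j|}\sum_{i\in J_j}I\big(\lambda_i;Z\ \big|\ \lambda|i\big)\le\frac{H(Z)}{2q^3}\le\frac1{2q}.$$
So the expectation of $\Delta$ is at most $1/2$. With probability at least $1/2$ the array $\Pi$ contains no $*$. Hence there are $\mathbf L$ and an array $\pi$ without $*$ such that $\Delta(\mathbf L,\pi)\le1$.

Apply Lemma 6.1 to the set $S$ of leaves with $\Pi=\pi$, and to $\Lambda=\{L_1,\dots,L_q\}$. It gives at least $2^{q-1}$ signatures. Since $q=2m$, fewer than $2^{q-1}$ subsets of $\Lambda$ have less than $m$ elements. So some aligned subtree with leaves in $S$ and signature in $\Lambda$ has depth at least $m$.

Each of its inner nodes $v$ on level $L_j$ is a prefix of a leaf in $S$. Therefore $c(v,L_i)=\pi_{ij}$ for all $i<j$. The points and concepts of the subtree thus satisfy (1) for the graph that $\pi$ defines on the signature. We pass to an induced subgraph on $m$ vertices. □

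**Theorem 6.3.** There is a constant $c$ such that the following holds for all $m\ge1$. If $\text{LC-ARB}(\mathcal C)\ge c\,m^{32}$, then one of the following classes is embedded in $\mathcal C$:

a) $\text{POWER-SET}_m$,

b) $\text{HALF-INTERVAL}_{2^m}$,

c) $\text{BRANCH}(G)$ for some graph $G$ on $m$ vertices.

*Proof.* Let $n$ be the least positive integer with $n\ge256m^5\cdot160m^2\lceil\log2n\rceil$. Then $n=O(m^7\log2m)$, so $125n^4m^3\le c\,m^{32}$ for a suitable constant $c$.

Suppose that a) and b) fail. Then $\text{VC-dim}(\mathcal C)<m$, and Proposition 4.2 gives a regular $n$-tree. If $\text{BRANCH}_m$ is embedded in $\mathcal C$, then c) holds with the empty graph. Otherwise Lemma 5.1 shows that the tree satisfies the assumption of Lemma 6.2, and again c) holds. □

The exponent 32 cannot be replaced by a number less than 2. The class of halfspaces over $\{0,1\}^p$ has complexity $\Omega(p^2)$ (see Maass & Turán, 1992, Section 5). It has VC-dimension $p+1$ and only $2^p$ points, while the classes in b) and c) have $2^m-1$ points. Hence only $m\le p+1$ is possible for it.

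## 7. Four prototypes

Theorem 6.3 reduces the search for basic prototypes to a question about graphs. The defining tree of $\text{BRANCH}(G)$ is regular, with $c(v,i)=G(i,|v|)$. Accordingly, a *change* of the vertex $j$ is an index $i<j-1$ with $G(i,j)\ne G(i+1,j)$.

For a set $U$ of vertices, let $\mu(U)$ be the product of the sizes of a largest clique and a largest independent set in $U$. The use of this product goes back to Erdős and Hajnal (1989). Bounds of the shape that we obtain also occur for graphs with a forbidden induced subgraph (Bucić, Nguyen, Scott & Seymour, 2024).

**Lemma 7.1.** Let $A\ge1$ and $i,j\ge0$ be integers. Suppose that every vertex of $G$ has fewer than $A$ changes. If $|U|\ge(4A)^i8^j$, then $\mu(U)\ge\binom{i+j}i$.

*Proof.* We use induction on $i+j$. The cases $i=0$ and $j=0$ are trivial. Otherwise assume that $|U|=(4A)^i8^j$, and cut the first half of $U$ into $2A$ consecutive groups of size $(4A)^{i-1}8^j$.

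A vertex of the second half has both a neighbor and a non-neighbor in fewer than $A$ groups. So there is a group $U_1$ such that at least $|U|/4$ vertices of the second half are each joined to all or to none of $U_1$. At least $|U|/8$ of them behave in the same way. Let $U_2$ be the set of these vertices.

If all edges between $U_1$ and $U_2$ are present, then cliques in the two sets can be united. If none is present, then independent sets can be united. In both cases
$$\mu(U)\ge\mu(U_1)+\mu(U_2)\ge\binom{i+j-1}{i-1}+\binom{i+j-1}{i}=\binom{i+j}{i}.\qquad\square$$

For bounded VC-dimension we use the following result. The VC-dimension of a graph is that of the family of neighborhoods of its vertices.

**Lemma 7.2.** (Nguyen, Scott & Seymour, 2025). For every $p$ there is an $\varepsilon\in(0,1]$ such that every graph with $n$ vertices and VC-dimension at most $p$ has a clique or an independent set of size at least $n^\varepsilon$. □

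**Theorem 7.3.** Let $k\ge4$ be an integer and suppose that $\text{EMB}(\mathcal C)<k$.

a) $\text{LC-ARB}(\mathcal C)\le k^{O(\log k/\log\log k)}$. Consequently, every class of sufficiently large complexity $d$ satisfies
$$\text{EMB}(\mathcal C)\ge2^{\Omega(\sqrt{\log d\log\log d})}.$$

b) If $\text{VC-dim}(\mathcal C)\le V$, then $\text{LC-ARB}(\mathcal C)\le k^{c(V)}$, where $c(V)$ depends only on $V$.

*Proof.* Suppose that $N\ge k$ and that no $\text{BRANCH}(G)$ with $N$ vertices is embedded in $\mathcal C$. Then Theorem 6.3 gives $\text{LC-ARB}(\mathcal C)<cN^{32}$. So it suffices to bound the number $n$ of vertices of a graph $G$ for which $\text{BRANCH}(G)$ is embedded in $\mathcal C$. We may assume $n\ge4$. The graph has no clique and no independent set of size $k$, since these would give $\text{CO-BRANCH}_k$ or $\text{BRANCH}_k$.

a) The bound of Erdős and Szekeres (1935) for Ramsey numbers gives $n<4^k$. Apply Lemma 5.1 with $m=k$ to the defining tree of $\text{BRANCH}(G)$. All nodes on one level have the same color sequence. Hence every vertex of $G$ has fewer than $160k^2(2k+1)\le480k^3=:A$ changes.

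Put $a:=\lceil\log A\rceil$, $i:=\lceil2\log k/\log a\rceil$ and $j:=ia$. Then $\binom{i+j}i\ge a^i\ge k^2$, whereas $\mu(U)<k^2$ for every $U$. By Lemma 7.1,
$$n<(4A)^i8^j\le2^{(4a+2)i}=k^{O(\log k/\log\log k)}.$$
This proves the first statement. For the second, take $k=\text{EMB}(\mathcal C)+4$. The inequality $\log d=O(\log^2k/\log\log k)$ first gives $\log\log k=\Omega(\log\log d)$, and then $\log^2k=\Omega(\log d\log\log d)$.

b) Let $y_j$ be the node $0^j$, and let $K_i$ be the concept of the leaf $0^i10^{n-i-1}$. Then $K_i(y_j)=G(i,j)$ for $i<j$. Let $U$ be a set of $p$ vertices that is shattered by neighborhoods. The neighborhood of a vertex $i$ within $U$ is determined by

- the position of $i$ relative to $U$, for which there are at most $2p+1$ possibilities;
- the set $\{j\in U\mid K_i(y_j)=1\}$;
- the set $\{j\in U\mid K_j(y_i)=1\}$.

The class $\text{BRANCH}(G)$ has VC-dimension at most $V$. Exchanging the roles of points and concepts gives a class of VC-dimension less than $2^{V+1}$ (Assouad, 1983). Hence Lemma 2.2 yields
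$$2^p\le(2p+1)(p+1)^{V+2^{V+1}}.$$
This bounds the VC-dimension of $G$ in terms of $V$. Lemma 7.2 now gives $n<k^{1/\varepsilon}$, where $\varepsilon$ depends only on $V$. □

If hypotheses must belong to $\mathcal C$, then SINGLETON returns as a source of difficulty. Let $\text{SING}(\mathcal C)$ be the largest size of a set $Y\subseteq X$ having a subset $Z$ such that $\mathcal C$ does not induce $Z$ on $Y$, but does induce $Z\,\Delta\,\{y\}$ for every $y\in Y$. We put $\text{SING}(\mathcal C)=0$ if there is no such set. After reversing the labels on $Z$, this is a copy of the singletons from which the empty set is missing.

**Corollary 7.4.** Let $m:=\max(\text{EMB}(\mathcal C),\text{SING}(\mathcal C))$. If $m\ge4$, then
$$m-1\le\text{LC}(\mathcal C)\le m^{O(\log m/\log\log m)}.$$
For classes of bounded VC-dimension the upper bound is polynomial in $m$.

*Proof.* Clearly $\text{LC}(\mathcal C)\ge\text{EMB}(\mathcal C)$. Every hypothesis from $\mathcal C$ differs from $Z$ at some point of $Y$. The adversary can return such a point $|Y|-1$ times and remain consistent with some $Z\,\Delta\,\{y\}$. This gives the lower bound.

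Let $K\ge2$ be least such that every set of labeled examples inconsistent with $\mathcal C$ has an inconsistent subset of size at most $K$. Hanneke, Livni and Moran (2021, Theorem 1) prove that $\text{LC}(\mathcal C)=O(\text{LC-ARB}(\mathcal C)\,K\log K)$. A minimal inconsistent set either consists of one point with both labels, or defines a pair $Y,Z$ as above. So $K\le\max(2,\text{SING}(\mathcal C))$, and Theorem 7.3 with $k=m+1$ completes the proof. □

## 8. The limits of every short list

One might hope to remove the loss in Theorem 7.3 a) by a better proof or by a better choice of prototypes. We show that neither is possible. The examples come from lexicographic powers of graphs, which Abbott (1972) used to bound Ramsey numbers.

Let $a,r\ge2$ and $d\le a^r$. Let $F$ be a uniformly random graph on $\{0,\dots,a-1\}$. Write the numbers $0,\dots,d-1$ with $r$ digits in base $a$. For $i<j$, let $p<p'$ be their digits at the first position where they differ, and put $G(i,j):=F(p,p')$. The class $\text{BRANCH}(G)$ has complexity $d$.

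**Lemma 8.1.** Let $s\ge2$ be an integer, $t:=as^r$, $k:=\lceil\log(4td)\rceil$ and $M:=t(2k+1)+1$. For every fixed class $\mathcal D$ with $\text{LC-ARB}(\mathcal D)\ge M$,
$$\Pr\big(\mathcal D\text{ is embedded in BRANCH}(G)\big)\le2\,(ta)^s\,2^{-s(s-1)/2}.$$

*Proof.* We first extract a random graph $R$ from $\mathcal D$, without reference to $F$. We then show that any embedding is likely to force $R$ and $F$ to share an induced subgraph on $s$ vertices.

*The graph $R$.* Fix an $M$-tree of $\mathcal D$. Start at its root $u_1$, and do the following for $j=1,\dots,t$.

1. Let $D_j$ be the concept at the leftmost leaf below $u_j$.
2. Take $k$ uniformly random steps down from $u_j$ to a node $u_j'$. Let $y_j$ be the point at $u'_j$.
3. Move to the child of $u_j'$ in direction $1-D_j(y_j)$. From there take $k$ uniformly random steps down to a node $u_{j+1}$.

All nodes visited are inner nodes. Put $R(i,j):=D_i(y_j)$ for $1\le i<j\le t$.

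*Consequences of an embedding.* Fix $F$ and an embedding $\varphi$ of $\mathcal D$ in $\text{BRANCH}(G)$. For each $D\in\mathcal D$ fix a leaf $\psi(D)$ with $D=\varphi^{-1}(B_{\psi(D)})$. For an inner node $u$ of the $M$-tree, let $\tau(u)$ be the longest common prefix of the leaves $\psi(D)$, taken over the concepts $D$ below $u$. It is an inner node, and there are such leaves below both of its children. If $u\preceq u'$, then $\tau(u)\preceq\tau(u')$.

It is immediate from (1) that
$$\text{if } B_\lambda(v)\text{ is not constant over the leaves }\lambda\succeq w,\text{ then } w\preceq v. \tag{4}$$
In particular $\tau(u_j')\preceq\varphi(y_j)$.

Moreover, $\tau$ is injective on the inner nodes of each level. Suppose that $u\neq u'$ are on the same level and $\tau(u)=\tau(u')=w$. The point $y$ at $u\wedge u'$ separates the concepts below $u$ from those below $u'$. So the value at $\varphi(y)$ is nonconstant both below $w0$ and below $w1$. This contradicts (4).

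Any node $z$ of the tree of depth $d$ has at most $d$ prefixes that are inner nodes. Hence $k$ random steps lead to a node $u$ with $\tau(u)\preceq z$ with probability at most $d/2^k$. We apply this with $z=\psi(D_j)$ in step 2 and with $z=\varphi(y_j)$ in step 3. In each case $z$ is determined before the steps are taken. So with probability at least $1-2td/2^k\ge1/2$,
$$\tau(u_j')\not\preceq\psi(D_j)\quad\text{and}\quad\tau(u_{j+1})\not\preceq\varphi(y_j)\qquad\text{for all } j. \tag{5}$$

Assume (5), and put
$$e_j:=|\psi(D_j)\wedge\tau(u_j')|,\qquad f_j:=|\varphi(y_j)\wedge\tau(u_{j+1})|,\qquad L_j:=|\varphi(y_j)|.$$
Then $f_j\le L_j$ and
$$|\tau(u_j)|\le e_j<|\tau(u_j')|\le f_j<|\tau(u_{j+1})|.$$
Thus $e_1<f_1<e_2<f_2<\cdots$. For $i\le j$, the node $\varphi(y_j)$ is below $\tau(u_i')$ and the leaf $\psi(D_i)$ is not. Therefore
$$D_i(y_j)=G(e_i,L_j)\qquad(i\le j). \tag{6}$$
If $f_j<L_j$, then the concepts below $u_{j+1}$ have the value $G(f_j,L_j)$ at $y_j$. By step 3 this value is $1-D_j(y_j)$. Together with (6), this shows that
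$$L_j=f_j\qquad\text{or}\qquad G(e_j,L_j)\ne G(f_j,L_j). \tag{7}$$

*A common subgraph.* A *block* is the set of vertices of $G$ with a given initial sequence of digits. It is an interval, and the next digit divides it into at most $a$ *sub-blocks*. A vertex that lies after a block is joined to all of the block or to none of it. So by (7), a block that contains $e_j$ and $f_j$ also contains $L_j$.

Call a block *occupied* if it contains $e_j$ and $f_j$ for some $j$. Assign each $j$ to the smallest block containing both. The interval $[e_j,f_j]$ crosses a boundary between sub-blocks of this block, and these intervals are disjoint. So at most $a-1$ indices are assigned to any one block.

If every block had fewer than $s$ occupied sub-blocks, then there would be at most $s^r$ occupied blocks. This would give $t\le(a-1)s^r$, which is false. Hence some block has $s$ occupied sub-blocks. Let $p_1<\dots<p_s$ be their digits, and let $j_1<\dots<j_s$ be indices that occupy them. By (6), for $g<h$,
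$$R(j_g,j_h)=G(e_{j_g},L_{j_h})=F(p_g,p_h). \tag{8}$$

Thus for every $F$ that admits an embedding, (8) holds for some increasing sequences $(j_g)$ and $(p_g)$ with probability at least $1/2$ over $R$. On the other hand, $R$ and $F$ are independent. Each of the at most $(ta)^s$ choices of the two sequences therefore satisfies (8) with probability $2^{-s(s-1)/2}$. Comparing these estimates proves the lemma. □

**Theorem 8.2.**

a) Let $K\ge1$ and let $d$ be sufficiently large in terms of $K$. For every list of at most $2^{(\log d)^K}$ concept classes there is a class $\mathcal C$ with $\text{LC-ARB}(\mathcal C)=d$ such that every member of the list embedded in $\mathcal C$ has complexity at most $2^{(K+2)\sqrt{\log d\log\log d}}$.

b) For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all sufficiently large $d$. For every list of at most $2^{d^\delta}$ concept classes there is a class $\mathcal C$ with $\text{LC-ARB}(\mathcal C)=d$ such that every member of the list embedded in $\mathcal C$ has complexity at most $d^\varepsilon$.

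*Proof.* In both parts we choose the parameters so that the list has at most $2^s$ members and $\log(ta)=o(s)$. For large $d$ the probability in Lemma 8.1 is then less than $2^{-s}$. So for some $F$, no member of complexity at least $M$ is embedded in $\mathcal C:=\text{BRANCH}(G)$. It remains to bound $M=O(t\log(td))$.

a) Put $h:=\sqrt{\log d\log\log d}$, $a:=2^{\lceil h\rceil}$, $r:=\lceil(\log d)/h\rceil$ and $s:=\lceil(\log d)^K\rceil$. Then
$$\log t=\lceil h\rceil+r\log s=(K+1+o(1))h.$$
Hence $\log(ta)=O(h)=o(s)$, and $M\le2^{(K+2)h}$ for large $d$.

b) Put $r:=\lceil4/\varepsilon\rceil$, $\delta:=1/r^2$, $a:=\lceil d^{1/r}\rceil$ and $s:=\lceil d^\delta\rceil$. Then $t=O(d^{\varepsilon/2})$. Hence $\log(ta)=O(\log d)=o(s)$, and $M\le d^\varepsilon$ for large $d$. □

Only classes of complexity at most $d$ can be embedded in $\mathcal C$. So the theorem also applies to infinite lists, provided that the number of their members of complexity at most $d$ is bounded as stated. There are $O(d)$ basic prototypes of order at most $d$. Taking $K=2$ and using Theorem 7.3, we obtain the following.

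**Corollary 8.3.** As $d\to\infty$,
$$\min\{\text{EMB}(\mathcal C)\mid\text{LC-ARB}(\mathcal C)=d\}=2^{\Theta(\sqrt{\log d\log\log d})}.\qquad\square$$

## 9. Summary of the bounds

The *guarantee* of a list is the largest $m$ such that every class of complexity $d$ contains an embedded member of the list of complexity at least $m$. Table 1 collects the results. In its first row the lower bound is from arXiv:2612.17912 (2026), and the upper bound is from Proposition 3.1.

*Table 1.* The power of the embedding method.

| List of prototypes | Members of complexity at most $d$ | Guarantee |
|---|---|---|
| POWER-SET, HALF-INTERVAL | $O(d)$ | $\Theta(\log d)$ |
| The four basic prototypes | $O(d)$ | $2^{\Theta(\sqrt{\log d\log\log d})}$ |
| The same, for classes of bounded VC-dimension | $O(d)$ | $d^{\Omega(1)}$ |
| Any list | $2^{(\log d)^{O(1)}}$ | at most $2^{O(\sqrt{\log d\log\log d})}$ |
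| Any list | $2^{d^{o(1)}}$ | at most $d^{o(1)}$ |
| POWER-SET, HALF-INTERVAL, all $\text{BRANCH}(G)$ | $2^{O(d^2)}$ | $\Omega(d^{1/32})$ |

## 10. Some open problems

The best exponent in Theorem 6.3 lies between 2 and 32. We have not tried to optimize it, and we do not know whether halfspaces are the worst case.

By Corollary 8.3, the exponent $c(V)$ in Theorem 7.3 b) cannot be bounded independently of $V$. Its rate of growth is open.

Our results do not cover the model of learning with partial hypotheses of Maass and Turán (1992), where complexity is not monotone under embeddings. One can restore monotonicity by taking the maximum over all embedded classes. It would be interesting to find the prototypes for this measure.
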